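# The Price of Linearity in Competitive Minimax Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a real random vector $x$ of length $m$ from $y=Hx+w$. The full-column-rank matrix $H$ and the noise covariance are known, while the covariance of $x$ is only known to lie in a compact set. The *regret* of an estimator is its excess mean-squared error (MSE) over the linear minimum MSE (MMSE) estimator that knows the covariance. Eldar and Merhav minimized the worst-case regret over linear estimators in a commuting model, and asked how much is lost relative to arbitrary nonlinear estimators in the general linear model. We answer this question in two settings.

We first let the worst case range over all distributions in which $x$ and $w$ are zero-mean and uncorrelated. For every convex uncertainty set, the linear minimax regret is then at most $16/9$ times the nonlinear minimax regret, and this constant cannot be lowered. In the commuting model nothing is lost.

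We then assume that $x$ and $w$ are jointly Gaussian. The largest ratio of the two regrets is bounded by an absolute constant for matrix intervals. It is of order $\log m$ for convex sets that are closed downward to a smallest element, and of order $m^2$ for general convex sets. For matrix intervals, with no commutativity assumption, we also give a formula for the minimax regret and an explicit estimator that attains it, both up to absolute constants.

## 1 Introduction

The Wiener filter is optimal among linear estimators, and for Gaussian data it is optimal among all estimators. Classical robust estimation preserves this agreement. When the covariance ranges over a compact convex set, the worst-case MSE has a saddle point consisting of a Gaussian distribution and the linear estimator matched to it [1, 2]. A designer who minimizes the worst-case MSE therefore gives up nothing by using a linear estimator.

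Such a design is governed by the hardest covariance in the set, and may be poor for the others. Eldar and Merhav [3] proposed minimizing instead the worst-case regret relative to the linear estimator that knows the covariance. They found the best linear estimator for a band model, in which the eigenvalues of the signal covariance lie in given intervals and its eigenvectors are those of $H^TC_w^{-1}H$, where $C_w$ is the noise covariance.

They also found that the classical justification of linearity fails for this criterion: for a scalar Gaussian signal in Gaussian noise, the minimax regret estimator is nonlinear. After comparing linear and cubic estimators in the scalar case, they left open the loss relative to an arbitrary nonlinear estimator in the general linear model.

Subsequent work treated linear estimators under uncertain noise covariance [4], and minimax regret within a given class of predictors under distribution shift [5]. Nietert and Kuhn [6] recently determined the minimax regret rate of linear predictors over Wasserstein balls. The closest comparison of linear and nonlinear rules that we know of is by Fiechtner and Blanchet [7]. It concerns linear-quadratic control with independent, identically distributed disturbances whose moments lie in a Gelbrich ball. There a cubic policy can beat every affine policy, but under suitable assumptions the difference vanishes as the horizon grows.

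For the worst-case MSE of a *deterministic* signal, the loss due to linearity is well understood on hyperrectangles [8], for linear functionals [9], and on ellitopes [10]. These results do not bound a ratio of regrets, since the regret may be an arbitrarily small part of the MSE.

In this paper, we determine the largest possible ratio of the linear to the nonlinear minimax regret. The answer depends on what is known about the distributions. The table gives the supremum of the ratio over each class of problems, with the first column of results taken over all dimensions.

| Compact uncertainty set | $x,w$ uncorrelated, otherwise arbitrary | $x,w$ jointly Gaussian |
|---|---|---|
| Band model of [3] | $1$ | at most $300$ |
| Matrix interval | at most $16/9$ | at most $300$ |
| Solid set (Section 2) | at most $16/9$ | order $\log m$ |
| Convex set | exactly $16/9$ | order $m^2$ |

In Section 3, we assume only second-order information, as in the basic model of [3], and establish the constant $16/9$. The bound comes from reflecting the error of a linear estimator. This changes no covariance, but turns the gain of a nonlinear correction into a loss. The problems that approach the bound are sparse recovery problems posed at many scales at once. In Section 4, we show that the estimator of [3] is exactly minimax among all estimators in this setting, even if the signal and noise are known to be independent.

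In Section 5, we turn to Gaussian distributions. We first treat matrix intervals, which include the spectral-norm uncertainty model of [3], and show that an MMSE estimator matched to a matrix geometric mean is within a constant factor of the best nonlinear estimator. We then bound the loss for solid sets and for general convex sets. The examples of Section 6 show that both bounds have the correct order.

We begin, in Section 2, with the definitions and two representations of the regret.

## 2 Problem Formulation

All vectors and matrices are real. For symmetric matrices, $A\le B$ means that $B-A$ is nonnegative definite. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Standard eigenvalue inequalities are used as in [11].

The observations are
$$y=Hx+w, \tag{1}$$
where $H$ is a known $n\times m$ matrix of rank $m$. The vectors $x$ and $w$ are zero-mean and uncorrelated. The noise covariance $C_w>0$ is known, and the covariance $C$ of $x$ lies in a nonempty compact set $\mathcal U$ of nonnegative definite matrices. Let $\mathcal P(C)$ be the class of all joint distributions of $(x,w)$ with these moments.

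If $C$ is known, the linear MMSE estimator is $G_Cy$, with $G_C=CH^T(HCH^T+C_w)^{-1}$. We denote its MSE by $\mathcal E(C)$. The minimax regret is
$$R=\inf_f\ \sup_{C\in\mathcal U}\ \sup_{P\in\mathcal P(C)}\left\{E_P\|f(y)-x\|^2-\mathcal E(C)\right\}, \tag{2}$$
where $f$ ranges over all Borel functions.

We compare (2) with two related quantities. The linear minimax regret $R_{\rm lin}$ is obtained by restricting $f$ to be linear, in which case the choice of $P$ is immaterial. The Gaussian minimax regret $R_{\rm G}$ is obtained by allowing every $f$ but only Gaussian $P$. Clearly,
$$0\le R_{\rm G}\le R\le R_{\rm lin}.$$

A *matrix interval* is a set $[L,U]=\{C:L\le C\le U\}$ with $0\le L\le U$. The spectral-norm model $\|C-\widetilde C\|\le\epsilon$ of [3] is the interval $[\widetilde C-\epsilon I,\widetilde C+\epsilon I]$.

We call a compact convex set *solid* if it has a smallest element $L$ and contains $[L,C]$ whenever it contains $C$. For example, a nonempty bounded set defined by $C\ge L$ and any number of power constraints $\operatorname{Tr}(Q_kC)\le t_k$, with $Q_k\ge0$, is solid.

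To describe $R_{\rm lin}$, let $\pi$ be a prior with weights $\pi_i$ on finitely many covariances $C_i$. Define
$$\bar C=\sum_i\pi_iC_i,\qquad \operatorname{gap}(\pi)=\mathcal E(\bar C)-\sum_i\pi_i\mathcal E(C_i).$$
The following lemma is a standard duality argument. It is a squared-error counterpart of the redundancy-capacity theorem [12]; see [13] for a version in causal filtering.

**Lemma 1.** *For every compact $\mathcal U$, we have $R_{\rm lin}=\max_\pi\operatorname{gap}(\pi)$, where $\pi$ ranges over the finitely supported priors on $\mathcal U$. The maximum is attained with at most $m^2+2$ atoms.*

*Proof.* Let $\mathcal K$ be the convex hull of $\{(C,\mathcal E(C)):C\in\mathcal U\}$. It is compact because $\mathcal E$ is continuous. The MSE of $Gy$, denoted $\mathrm{MSE}(G,C)$, is continuous, convex in $G$ and affine in $C$. By the minimax theorem for convex-concave functions with one compact domain [14],
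$$R_{\rm lin}=\inf_G\max_{(C,e)\in\mathcal K}\{\mathrm{MSE}(G,C)-e\}=\max_{(C,e)\in\mathcal K}\{\mathcal E(C)-e\}.$$
Carathéodory's theorem gives the number of atoms. □

For the second representation, define
$$N=(H^TC_w^{-1}H)^{-1},\qquad z=NH^TC_w^{-1}y.$$
Then $z-x$ is uncorrelated with $x$ and has covariance $N$, so that $z$ has covariance $S=C+N$. The remainder $y-Hz$ is uncorrelated with $(x,z)$ and has covariance $C_w-HNH^T$. Consequently, with $W=N$,
$$G_Cy=z-WS^{-1}z,\qquad \mathcal E(C)=\operatorname{Tr}(N)-\psi(S),\qquad \psi(S)=\operatorname{Tr}(WS^{-1}W^T). \tag{3}$$

In the Gaussian case, the remainder is independent of $(x,z)$ and has a known distribution. Averaging an estimator over it cannot increase the MSE. It thus suffices to consider estimators $z-g(z)$, and since $G_Cy$ is the conditional mean,
$$R_{\rm G}=\inf_g\ \sup_{S\in\mathcal U+N}E\|g(z)-WS^{-1}z\|^2,\qquad z\sim\mathcal N(0,S). \tag{4}$$
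Both $\psi$ and (4) are invariant under $(z,S,W)\mapsto(Tz,TST^T,WT^T)$ for invertible $T$. By allowing a general $W$, we may therefore normalize any one covariance $S$ to be the identity.

## 3 Minimax Regret For Unknown Distributions

Our main result is that, over a convex set, nonlinear estimation removes at most $7/16$ of the linear minimax regret, and can come arbitrarily close to doing so.

**Theorem 1 (The price of linearity).** *Consider the model (1), with the worst case taken over all distributions in which $x$ and $w$ are zero-mean and uncorrelated, as in (2). Then,*

1. *For every $H$ of rank $m$, every $C_w>0$ and every compact convex $\mathcal U$,*
$$R\le R_{\rm lin}\le\frac{16}{9}R.$$
2. *For every $c<16/9$ there is a problem of this form, with $C_w=I$ and $\mathcal U$ a simplex of diagonal matrices, in which $R_{\rm lin}>cR$.*

*Proof.* We first prove the bound, and then construct problems that approach it.

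Let $f$ have worst-case regret $\rho<\infty$, and let $\pi$ be a maximizing prior in Lemma 1. Draw an index $i$ from $\pi$, and given $i$, draw $(x,w)$ from the Gaussian member of $\mathcal P(C_i)$. The resulting mixture belongs to $\mathcal P(\bar C)$, and $\bar C\in\mathcal U$ by convexity. Define
$$r=x-G_{\bar C}y,\qquad g=f(y)-G_{\bar C}y,\qquad h=(G_{C_i}-G_{\bar C})y.$$
These vectors are square integrable, since $\rho<\infty$.

The vector $r-h=x-G_{C_i}y$ has conditional mean zero given $(i,y)$, and is therefore orthogonal to $g$ and $h$. Moreover, $E\|r\|^2=\mathcal E(\bar C)$ and $E\|r-h\|^2=\sum_i\pi_i\mathcal E(C_i)$. It follows that
$$E\|h\|^2=\operatorname{gap}(\pi)=R_{\rm lin},\qquad E(g^Tr)=E(g^Th).$$
Averaging the regret of $f$ over the Gaussian components gives
$$\rho\ge E\|r-g\|^2-E\|r-h\|^2=E\|g-h\|^2. \tag{5}$$

We now reflect the error $r$, keeping the observations fixed. Let
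$$x'=G_{\bar C}y-r,\qquad w'=y-Hx'.$$
By the orthogonality principle, $E(ry^T)=0$. Hence $(x',y)$ has the same mean and covariance as $(x,y)=(G_{\bar C}y+r,\,y)$. The distribution of $(x',w')$ therefore also belongs to $\mathcal P(\bar C)$. Since $f(y)-x'=g+r$,
$$\rho\ge E\|g+r\|^2-E\|r\|^2=E\|g\|^2+2E(g^Th). \tag{6}$$
Adding $5/8$ of (5) to $3/8$ of (6), we obtain
$$\rho\ge E\|g\|^2-\frac12E(g^Th)+\frac58E\|h\|^2=E\Big\|g-\frac h4\Big\|^2+\frac9{16}R_{\rm lin}. \tag{7}$$
This proves the first part.

By (7), an estimator that approaches the bound must essentially recover the correction $h$ from $y$, and then apply only a quarter of it. To arrange this, we use recovery of sparse vectors from incoherent measurements, an idea from compressed sensing [15]. For a probability vector $p$, let $\Sigma_p(k)$ be the sum of its $k$ largest entries. We need the following lemma, which is proved in Appendix A.

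**Lemma 2.** *Let $J,k,\nu,M$ be positive integers with $q=J^2k\le M$ and $\nu\le M$, and let $\sigma^2=1/(J^2M)$. Let $A$ be a $\nu\times M$ matrix whose columns have unit norm and pairwise inner products of magnitude at most $1/(Jq)$. Let $b=Au+\xi$, where $u$ and $\xi$ are zero-mean and uncorrelated, with covariances $\operatorname{diag}(p)$ and $\sigma^2I$, and $p$ is a probability vector. Form $\hat u$ from $A^Tb$ by keeping its $q$ entries of largest magnitude, with ties broken by index, and setting the others to zero. Then*
$$E\|u-\hat u/4\|^2\le\frac{25}{16}-\Sigma_p(k)+\frac5J.$$

Fix $J$. For $M\ge2$, define
$$k_1=1,\qquad k_{j+1}=\lceil4J^6k_j^2\ln M\rceil,\quad 1\le j\le J.$$
Since $k_{J+1}$ is bounded by a polynomial in $\ln M$, we can choose $M$ so that $k_{J+1}\le M/J$.

For each $j$, there is a $k_{j+1}\times M$ matrix $A_j$ that satisfies the conditions of Lemma 2 with $k=k_j$. Indeed, choose its entries independently and uniformly from $\pm k_{j+1}^{-1/2}$. By Hoeffding's inequality, a given pair of columns violates the inner product bound with probability at most
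$$2\exp\left(-\frac{k_{j+1}}{2J^6k_j^2}\right)\le\frac2{M^2},$$
and there are fewer than $M^2/2$ pairs.

Let $x$ consist of $J$ blocks $x_j$ of length $M$. Let $\mathcal U$ consist of the matrices $C(p)=I_J\otimes\operatorname{diag}(p)$, where $p$ ranges over all probability vectors. The observations are
$$b_j=A_jx_j+\xi_j,\qquad b_j'=x_j+\xi_j',\qquad 1\le j\le J.$$
The noise vectors are mutually uncorrelated. The covariance of $\xi_j$ is $\sigma^2I$ and that of $\xi_j'$ is $\sigma^{-2}I$, with $\sigma^2=1/(J^2M)$. The observations $b_j'$ serve only to give $H$ full column rank. Rescaling the observations makes $C_w=I$.

The linear MMSE problem separates over the blocks. Let $Q$ be the error covariance of the linear MMSE estimate of $x_j$ from $b_j$ alone. That estimate lies in a fixed subspace of dimension at most $k_{j+1}$, so Ky Fan's maximum principle gives
$$1-\Sigma_p(k_{j+1})\le\operatorname{Tr}(Q)\le1.$$
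Including $b_j'$ changes $Q$ to $Q(I+\sigma^2Q)^{-1}\ge(1-\sigma^2)Q$. Since $J\sigma^2\le1$,
$$\mathcal E(C(p))\ge J-1-\sum_{j=1}^J\Sigma_p(k_{j+1}). \tag{8}$$

Now estimate each block by the vector $\hat u/4$ of Lemma 2. By that lemma and (8), for every $p$ and every distribution in $\mathcal P(C(p))$, the regret is at most
$$\frac9{16}J+6+\sum_{j=1}^J\big(\Sigma_p(k_{j+1})-\Sigma_p(k_j)\big).$$
The sum telescopes and is at most $1$. Thus $R\le 9J/16+7$.

Finally, take the uniform prior on the $M$ vertices of $\mathcal U$. Its mean corresponds to the uniform $p$, so that (8) gives $\mathcal E(\bar C)\ge J-2$. At a vertex, each block has a single active coordinate. Correlating $b_j$ with the corresponding column of $A_j$ estimates it with MSE $\sigma^2$, so $\mathcal E\le J\sigma^2\le1$. By Lemma 1, $R_{\rm lin}\ge J-3$. Letting $J\to\infty$ completes the proof. □

The proofs of Lemma 1 and of the first part involve only the joint covariance of $(x,y)$. They apply without change to any compact convex set of joint covariances in which the covariance of $y$ is nonsingular. In particular, the bound $16/9$ holds when the pair $(C,C_w)$ ranges over a compact convex set with $C_w>0$.

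## 4 Minimax Regret For Commuting Covariances

In the extremal problems of Section 3, the eigenvectors of $C$ differ from those of $H^TC_w^{-1}H$. When they agree, nonlinear estimation offers no gain.

**Theorem 2 (Exact optimality of linear estimators).** *Consider the model (1) with a compact set $\mathcal U$. Suppose that one orthonormal basis diagonalizes $H^TC_w^{-1}H$ and every $C\in\mathcal U$. Then $R=R_{\rm lin}$. This remains true if (2) is restricted to distributions in which $x$ and $w$ are independent.*

*Proof.* Write $N=\sum_i\nu_iv_iv_i^T$ and $C=\sum_i\delta_iv_iv_i^T$. Choose $\tau$ so large that
$$\beta=\tau^{-2}\max\Big\{\operatorname{Tr}(N),\ \max_{C\in\mathcal U}\operatorname{Tr}(C)\Big\}<1.$$
Let $x$ take each of the values $\pm\tau v_i$ with probability $\delta_i/(2\tau^2)$, and be zero otherwise. Define $\zeta$ in the same way with $\nu_i$ in place of $\delta_i$, and let $e\sim\mathcal N(0,C_w-HNH^T)$. Take $x,\zeta,e$ independent and put $w=H\zeta+e$. This distribution belongs to $\mathcal P(C)$, and $y=H(x+\zeta)+e$.

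Let $f$ have worst-case regret $\rho<\infty$ over distributions with $x$ and $w$ independent. Define a matrix $B$, which does not depend on $C$, by
$$Bv_i=\frac1{2\tau}E\{f(\tau Hv_i+e)-f(-\tau Hv_i+e)\}.$$
The expectations exist because $\nu_i>0$ and $\rho<\infty$. Retaining only the events on which exactly one of $x$ and $\zeta$ is nonzero, and applying Jensen's inequality, we get
$$\rho+\mathcal E(C)\ge(1-\beta)\sum_i\left(\delta_i\|Bv_i-v_i\|^2+\nu_i\|Bv_i\|^2\right).$$
The sum is the MSE of the linear estimator $Bz$. Since $\mathcal E(C)\le\operatorname{Tr}(N)$, it follows that
$$R_{\rm lin}\le\frac{\rho+\beta\operatorname{Tr}(N)}{1-\beta}.$$
Letting $\tau\to\infty$ gives $R_{\rm lin}\le\rho$. □

Thus the estimator of [3, Theorem 3] is minimax among all estimators under the second-order assumptions used to derive it. The advantage of nonlinear estimation in [3, Section 7] comes from the additional knowledge that the distributions are Gaussian. We next determine how large this advantage can be.

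## 5 Minimax Regret For Gaussian Distributions

Our lower bounds on $R_{\rm G}$ rest on the following two-point inequality.

**Lemma 3.** *Let $K_\pm=K\pm D$ be positive definite, with $\eta=\|K^{-1/2}DK^{-1/2}\|_F^2<1$. Let $E_\pm$ denote expectation for $z\sim\mathcal N(0,K_\pm^{-1})$. Then for every matrix $V$ and every Borel function $g$,*
$$\frac12\sum_\pm E_\pm\|g(z)-VK_\pm z\|^2\ge(1-\eta)^{3/2}\operatorname{Tr}(VDK^{-1}DV^T).$$

*Proof.* Denote the trace by $t$; we may assume that $t>0$. Let $p_\pm$ be the two densities and let $q(z)=\|VDz\|^2$. Minimizing over $g(z)$ for each $z$, and then using the Cauchy-Schwarz inequality, shows that the left side is at least
$$\int\frac{2p_+p_-}{p_++p_-}\,q\ \ge\ \frac{\left(\int\sqrt{p_+p_-}\,q\right)^2}{\int\frac12(p_++p_-)\,q}.$$
Let $d_i$ be the eigenvalues of $K^{-1/2}DK^{-1/2}$. Then $\sqrt{p_+p_-}$ is the density of $\mathcal N(0,K^{-1})$ multiplied by $\prod_i(1-d_i^2)^{1/4}\ge(1-\eta)^{1/4}$. The numerator is therefore at least $(1-\eta)^{1/2}t^2$. Since $\frac12(K_+^{-1}+K_-^{-1})\le(1-\eta)^{-1}K^{-1}$, the denominator is at most $t/(1-\eta)$. □

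We begin with a matrix interval $[L,U]$. Put $A=L+N$ and $B=U+N$. Let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $N(A^{-1}-B^{-1})N$, which is the difference between the MMSE error covariances at $U$ and at $L$. Let $\phi_1\ge\dots\ge\phi_m$ be the eigenvalues of
$$F=I-A^{1/2}B^{-1}A^{1/2},$$
which satisfies $0\le F<I$. Define
$$\Phi(L,U)=\sum_{i=1}^m\mu_i\phi_i.$$

**Theorem 3 (Matrix intervals).** *Consider the model (1) with $\mathcal U=[L,U]$, where $L$, $U$ and $N$ need not commute. Then*
$$\frac1{100}\Phi(L,U)\le R_{\rm G}\le R\le R_{\rm lin}\le3\Phi(L,U).$$
*A worst-case regret of at most $3\Phi(L,U)$ is achieved by the linear MMSE estimator matched to*
$$C^\#=A^{1/2}\left(A^{-1/2}BA^{-1/2}\right)^{1/2}A^{1/2}-N. \tag{9}$$

*Proof.* Normalize $A$ to the identity, so that $W=NA^{-1/2}$. The inverse covariance $K=S^{-1}$ then ranges over $I-F\le K\le I$, and $WFW^T$ has eigenvalues $\mu_i$.

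We first prove the upper bound. The matrix (9) corresponds to $K_0=(I-F)^{1/2}$. The regret of the matched estimator is $\operatorname{Tr}(WYW^T)$, where
$$Y=(K_0-K)K^{-1}(K_0-K)=K_0K^{-1}K_0-2K_0+K.$$
Since $K_0^2\le K\le I$ and $I-F\le K_0\le I$,
$$Y\le2(I-K_0)\le2F,\qquad -F\le K_0-K\le F. \tag{10}$$

By the second relation in (10), $K_0-K=F^{1/2}ZF^{1/2}$ for a symmetric $Z$ that has $\|Z\|\le1$ and vanishes on the null space of $F$. Hence $Y=F^{1/2}Y'F^{1/2}$, where
$$Y'=ZF^{1/2}K^{-1}F^{1/2}Z\le ZF(I-F)^{-1}Z.$$
The first relation in (10) gives $Y'\le2I$. The $i$th largest eigenvalue of $Y'$ is therefore at most
$$\min\Big\{2,\frac{\phi_i}{1-\phi_i}\Big\}\le3\phi_i.$$
By von Neumann's trace inequality,
$$\operatorname{Tr}(WYW^T)=\operatorname{Tr}(F^{1/2}W^TWF^{1/2}Y')\le3\sum_i\mu_i\phi_i.$$

For the lower bound, we use Assouad's method of varying one sign at a time [16]. Choose orthonormal bases $\{u_i\}$, $\{a_i\}$ and $\{b_i\}$ such that
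$$WF^{1/2}=\sum_i\sqrt{\mu_i}\,u_ia_i^T,\qquad F=\sum_i\phi_ib_ib_i^T.$$
For $s\in\{-1,1\}^m$, let
$$Z_s=\frac12\sum_is_i(a_ib_i^T+b_ia_i^T),\qquad K_s=I-\frac14F^{1/2}(I+Z_s)F^{1/2}.$$
Since $Z_s$ is the symmetric part of an orthogonal matrix, $\|Z_s\|\le1$. Thus $I-F/2\le K_s\le I$, and every $K_s$ is admissible.

Average the regret in (4) over uniform $s$, and expand the error in the basis $\{u_i\}$. To bound its $i$th component, fix all signs except $s_i$. The two remaining matrices have the form $K\pm D$, where
$$\tfrac12I\le K\le I,\qquad D=\tfrac18F^{1/2}(a_ib_i^T+b_ia_i^T)F^{1/2}.$$
We have $\|D\|_F\le1/4$, so that $\eta\le1/4$ in Lemma 3. With $V=u_i^TW$,
$$VDK^{-1}DV^T\ge(VDb_i)^2=\frac{\mu_i\phi_i}{64}\left(1+(a_i^Tb_i)^2\right)^2\ge\frac{\mu_i\phi_i}{64}.$$
Since $(3/4)^{3/2}>0.64$, the $i$th component contributes at least $\mu_i\phi_i/100$. Summing over $i$ completes the proof. □

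The matrix $C^\#+N$ is the geometric mean [17] of $L+N$ and $U+N$. When $L$, $U$ and $N$ commute, (9) gives the estimator of [3, Theorem 3].

The proof also gives $R_{\rm lin}\le300R_{\rm G}$ for the band model, which is a product of scalar intervals. For the upper bound, add the $m$ scalar bounds. For the lower bound, take $u_i=a_i=b_i$ to be the common eigenvectors, with $\mu_i$ and $\phi_i$ indexed accordingly rather than sorted. Every $K_s$ then belongs to the band.

To pass to larger sets, we look for a hardest simple subproblem, in the spirit of [8, 9]. Let
$$\ell=\lceil\log_2(m^2+2)\rceil.$$
Given a prior $\pi$ with at most $2^\ell$ atoms, label the atoms by binary strings of length $\ell$. Draw $C$ from $\pi$, and let $C^{(t)}$ be its conditional mean given the first $t$ bits of its label. Given the first $t-1$ bits, $C^{(t)}$ has a distribution $\pi^{(t)}$ with at most two atoms and with mean $C^{(t-1)}$. Since $C^{(0)}=\bar C$ and $C^{(\ell)}=C$, telescoping gives
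$$\operatorname{gap}(\pi)=\sum_{t=1}^\ell E\operatorname{gap}(\pi^{(t)}). \tag{11}$$
If $\mathcal U$ is convex, every $\pi^{(t)}$ is supported on $\mathcal U$. Such splitting is familiar from the theory of approximately convex functions [18].

**Theorem 4 (Solid sets).** *Consider the model (1) with a solid set $\mathcal U$ whose smallest element is $L$, and let $\Phi^*=\max_{U\in\mathcal U}\Phi(L,U)$. Then*
$$\frac1{100}\Phi^*\le R_{\rm G}\le R_{\rm lin}\le12\,\ell\,\Phi^*.$$
*Conversely, for every $m\ge8^3$ there is a solid set, with $H=C_w=I$, for which*
$$\frac{R_{\rm lin}}{R_{\rm G}}\ge\frac{\lfloor\log_8m\rfloor-2}{42}.$$

*Proof.* The lower bound follows from Theorem 3, since $[L,U]\subseteq\mathcal U$ for every $U\in\mathcal U$.

Consider a prior on two points $C_1,C_2\in\mathcal U$, and let $U=(C_1+C_2)/2\in\mathcal U$. Both points lie in $[L,2U-L]$. By Lemma 1 and Theorem 3, applied to this interval, the gap of the prior is at most $3\Phi(L,2U-L)$.

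With $X=A^{-1/2}(U-L)A^{-1/2}$, the matrix $F$ of $[L,U]$ is $X(I+X)^{-1}$. The corresponding matrix of $[L,2U-L]$ is $2X(I+2X)^{-1}\le2F$. Each $\mu_i$ and each $\phi_i$ therefore at most doubles, so the gap is at most $12\Phi(L,U)\le12\Phi^*$. Lemma 1 and (11) now give the upper bound.

The converse is proved in Section 6. □

Without solidity, a nonlinear estimator may be able to learn the covariance from the observations. For a signal covariance proportional to the identity, this is the empirical Bayes effect behind the James-Stein estimator [19, 20]. The next theorem gives the largest possible size of this effect over convex sets.

**Theorem 5 (Convex sets).** *Consider the model (1) with a compact convex set $\mathcal U$. Then*
$$R_{\rm lin}\le856\,m^2R_{\rm G}.$$
*Conversely, for every $m\ge16$ there is a line segment $\mathcal U$ of diagonal matrices, with $H=I$ and diagonal $C_w$, for which*
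$$\frac{R_{\rm lin}}{R_{\rm G}}\ge\frac{\lfloor m/2\rfloor^2}{738}.$$

The upper bound is proved in Appendix B, and the converse in the next section.

## 6 Examples of the Loss in the Gaussian Case

We now prove the converse parts of Theorems 4 and 5. In both examples, any unused coordinates are given signal variance zero and are estimated by zero. Both have $R_{\rm lin}>0$, and hence $R_{\rm G}>0$ by the upper bounds in those theorems.

**A solid set.** Let $H=C_w=I$, $J=\lfloor\log_8m\rfloor$ and $\kappa=4^J$. Form blocks indexed by $(k,j)$, with $1\le k\le2^J$ and $1\le j\le J$, where block $(k,j)$ has length $n_j=\kappa2^{-j}$. Their total length is at most $8^J$. For a probability vector $p$ of length $2^J$, let $D(p)$ be the diagonal matrix equal to $2^jp_kI$ on block $(k,j)$. The set
$$\mathcal U=\{C:\ 0\le C\le D(p)\text{ for some }p\}$$
is solid, and in this model $\mathcal E(C)=\operatorname{Tr}(C(I+C)^{-1})$.

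Take the uniform prior on the $2^J$ matrices $D(p)$ for which $p$ is a point mass. Each has rank at most $\kappa$, and hence $\mathcal E\le\kappa$. Their mean satisfies $\bar C\le I$ and $\operatorname{Tr}(\bar C)=J\kappa$, so that $\mathcal E(\bar C)\ge J\kappa/2$. By Lemma 1,
$$R_{\rm lin}\ge(J-2)\kappa/2. \tag{12}$$

To bound $R_{\rm G}$, we use block thresholding (see, e.g., [21]). On a block $b$ of length $n_j$, let
$$\hat x_b=\left(1-\frac{2\sqrt{n_j}}{\|y_b\|}\right)_+y_b.$$
Fix $0\le C\le D(p)$. Call block $(k,j)$ *heavy* if $2^jp_k>1$, and *light* otherwise. Summing a geometric series in $j$ for each $k$ gives
$$\sum_{\rm heavy}n_j\le2\kappa,\qquad \sum_{\rm light}n_j(2^jp_k)^2\le2\kappa. \tag{13}$$
Since $\|\hat x_b-y_b\|\le2\sqrt{n_j}$, the MSE on any block is at most $9n_j$. The heavy blocks thus contribute at most $18\kappa$.

On a light block, $y_b$ is Gaussian with covariance at most $2I$. Hence $\|y_b\|^2$ has mean at most $2n_j$ and variance at most $8n_j$. Because
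$$\|\hat x_b\|\le\frac{(\|y_b\|^2-4n_j)_+}{4\sqrt{n_j}},$$
we get $E\|\hat x_b\|^2\le1/2$. Also $E(\hat x_b^Tx_b)\ge0$, since $E(x_b\mid y_b)$ is a nonnegative definite matrix times $y_b$. The MSE on the block is therefore at most $E\|x_b\|^2+1/2$.

There are $J2^J\le\kappa$ blocks. The total MSE is thus at most $\operatorname{Tr}(C')+19\kappa$, where $C'$ is the principal submatrix of $C$ on the light blocks. By eigenvalue interlacing and (13),
$$\mathcal E(C)\ge\operatorname{Tr}\big(C'(I+C')^{-1}\big)\ge\operatorname{Tr}(C')-\operatorname{Tr}(C'^2)\ge\operatorname{Tr}(C')-2\kappa.$$
Hence $R_{\rm G}\le21\kappa$. Together with (12), this completes the proof of Theorem 4.

**A line segment.** Let $H=I$ and $J=\lfloor m/2\rfloor\ge8$. There is one unknown parameter $\theta\in[1,2^{J+1}]$, and there are two groups of $J$ independent coordinates. In the first group, the noise variance is $J^{-2}$ and the signal variance is $J^{-2}(\theta-1)$. In the second, the noise variance is $1$ and the signal variances are $s_j=2^{-j}\theta$, $1\le j\le J$.

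Give equal weights to the two endpoints. The gap is a sum of nonnegative terms, one for each coordinate. In the second group, the observation variances at the two endpoints satisfy $a\le3/2$ and $b\ge3$. Each of these coordinates therefore contributes
$$\frac1{2a}+\frac1{2b}-\frac2{a+b}=\frac1{2a}\cdot\frac{(b-a)^2}{b(a+b)}\ge\frac13\cdot\frac16.$$
Thus $R_{\rm lin}\ge J/18$.

For the nonlinear estimator, we estimate the first group by its observations, at a total MSE of $1/J$. The same observations give $\hat\theta=J\sum_{i=1}^Jy_i^2=\theta\xi$, where $J\xi$ is chi-squared with $J$ degrees of freedom and is independent of the second group. From the moments of this distribution,
$$E(\xi-1)^2+E(1-\xi^{-1})^2=\frac2J+\frac{2J+8}{(J-2)(J-4)}\le\frac{10}J.$$
On the second group, we use the MMSE estimator matched to the variances $2^{-j}\hat\theta$. Since $1+s_j\xi\ge(1+s_j)\min\{1,\xi\}$, its regret in coordinate $j$ is
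$$E\,\frac{s_j^2(\xi-1)^2}{(1+s_j)(1+s_j\xi)^2}\le\frac{10}J\cdot\frac{s_j^2}{(1+s_j)^3}\le\frac{10}J\min\{s_j^2,s_j^{-1}\}.$$
The minima sum to at most $4/3+2<4$. Hence $R_{\rm G}\le41/J$, which proves the converse part of Theorem 5.

In this last example, Theorem 2 gives $R=R_{\rm lin}$. The entire gain of order $m^2$ is thus due to knowing the form of the distributions.

## 7 Conclusion

We determined the worst-case loss caused by restricting a minimax regret estimator to be linear. When signal and noise are specified only by their second moments, the loss over compact convex uncertainty sets is at most a factor of $16/9$, and this constant is sharp. For commuting covariances there is no loss. When signal and noise are known to be Gaussian, the worst-case loss is bounded on matrix intervals, is of order $\log m$ on solid sets, and is of order $m^2$ on convex sets.

The reflected distribution in the proof of Theorem 1 generally makes signal and noise dependent, so that theorem does not cover the case in which they are known to be independent. The upper bounds of Section 5 do apply to that case, since the Gaussian distributions remain admissible, but we have not determined its worst-case loss beyond the commuting model. We have also not optimized the numerical constants in the Gaussian results.

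## A Proof of Lemma 2

Let $\epsilon=1/J$. By Gershgorin's theorem, every submatrix of $q$ columns of $A$ has squared spectral norm at most $1+\epsilon$. Since $E\|b\|^2=1+\nu\sigma^2\le1+\epsilon$,
$$E\|\hat u\|^2\le(1+\epsilon)^2\le1+3\epsilon. \tag{14}$$

Let $v=A^Tb$, let $a_i$ be the columns of $A$, and let $T$ index the $k$ largest entries of $p$. For every $i$,
$$E(v_i-u_i)^2=\sum_{l\ne i}p_l(a_i^Ta_l)^2+\sigma^2\le\frac{\epsilon^2}{q^2}+\frac{\epsilon^2}M.$$
Hence $E\|v_T-u_T\|^2\le2\epsilon^2$.

The square of any discarded entry of $v$ is at most $\|\hat u\|^2/q$. Therefore,
$$E\|v_T-\hat u_T\|^2\le\frac kqE\|\hat u\|^2\le4\epsilon^2.$$
By the triangle inequality, $e=\hat u_T-u_T$ satisfies $(E\|e\|^2)^{1/2}\le4\epsilon$. Since $E\|u_T\|^2=\Sigma_p(k)\le1$, the Cauchy-Schwarz inequality gives
$$E\|u+\hat u\|^2\ge E\|2u_T+e\|^2\ge4\Sigma_p(k)-16\epsilon. \tag{15}$$
The lemma follows on substituting (14), (15) and $E\|u\|^2=1$ into the identity
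$$\|u-\hat u/4\|^2=\frac54\|u\|^2+\frac5{16}\|\hat u\|^2-\frac14\|u+\hat u\|^2.$$
□

## B Proof of the Upper Bound in Theorem 5

The proof has three steps. We bound the curvature of $\psi$ along a segment, deduce a bound on the gap at the midpoint of a segment, and then treat a general prior. Let $\chi(S)=-\ln\det S$. By (3), $\operatorname{gap}(\pi)=E\psi(S)-\psi(ES)$, where $S=C+N$ and $C$ is drawn from $\pi$.

*Step 1.* Let $S_t=S_0+t\Delta$, $0\le t\le1$, be a segment in $\mathcal U+N$, and regard $\psi$ and $\chi$ as functions of $t$. We claim that
$$\psi''(t)\le72R_{\rm G}\,(1+\chi''(t)). \tag{16}$$
Fix $t$ and normalize $S_t=I$, which does not affect $\chi''$. Then $\psi''(t)=2\operatorname{Tr}(W\Delta^2W^T)$ and $\chi''(t)=\|\Delta\|_F^2$. Choose $h$ with $|h|=\frac12(1+\chi''(t))^{-1/2}$ and $t+h\in[0,1]$. The matrix $X=h\Delta$ satisfies $\|X\|_F\le1/2$.

Apply Lemma 3 with $K_+=I$, $K_-=(I+X)^{-1}$ and $V=W$. Here
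$$K^{-1/2}DK^{-1/2}=X(2I+X)^{-1},\qquad DK^{-1}D=\tfrac12X^2(I+X)^{-1}(2I+X)^{-1}\ge\tfrac2{15}X^2,$$
and $\eta\le1/9$. Since $\frac2{15}(8/9)^{3/2}>\frac19$, we obtain $R_{\rm G}\ge h^2\psi''(t)/18$, which is (16).

By (16), the function $72R_{\rm G}(t^2/2+\chi(t))-\psi(t)$ is convex. Every prior $\pi$ on two points of $\mathcal U$ therefore satisfies
$$\operatorname{gap}(\pi)\le72R_{\rm G}\left(\tfrac18+E\chi(S)-\chi(ES)\right). \tag{17}$$

*Step 2.* We next show that, on every such segment,
$$\tfrac12\psi(0)+\tfrac12\psi(1)-\psi(\tfrac12)=\frac12\int_0^1\min\{t,1-t\}\,\psi''(t)\,dt\le360\,m^2R_{\rm G}. \tag{18}$$
Normalize $S_0=I$, and let $\lambda_i>-1$ be the eigenvalues of $\Delta$. Then
$$\psi(t)=\sum_i\psi_i(t),\qquad \psi_i(t)=\frac{\omega_i}{1+\lambda_it},\qquad \chi''(t)=\sum_i\frac{\lambda_i^2}{(1+\lambda_it)^2},$$
with $\omega_i\ge0$. For $0\le t\le1/2$, we have $t^2\chi''(t)\le m$. Since each $\psi_i$ is convex, (16) gives
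$$t^2\psi_i''(t)\le72R_{\rm G}\left(\tfrac14+m\right)\le90\,mR_{\rm G},\qquad 0\le t\le\tfrac12.$$
With $u=\lambda_it$, direct calculation gives
$$t^2\psi_i''(t)=\frac{2\omega_iu^2}{(1+u)^3},\qquad \int_0^ts\,\psi_i''(s)\,ds=\frac{\omega_iu^2}{(1+u)^2}.$$
If $\lambda_i\le2$, the integral up to $1/2$ is at most the value of $t^2\psi_i''(t)$ at $t=1/2$. If $\lambda_i>2$, it is at most $\omega_i$, which is four times the value at $t=1/\lambda_i$. Summing over $i$,
$$\int_0^{1/2}t\,\psi''(t)\,dt\le360\,m^2R_{\rm G}.$$
Reversing the segment gives the same bound for its other half, which proves (18).

*Step 3.* Let $\pi$ be a maximizing prior in Lemma 1 with at most $m^2+2$ atoms, and put $\bar S=ES$. Let $S'=(S+\bar S)/2$, and let $\pi'$ be the corresponding prior on $\mathcal U$. By (18),
$$R_{\rm lin}=2E\left\{\tfrac12\psi(S)+\tfrac12\psi(\bar S)-\psi(S')\right\}+2\operatorname{gap}(\pi')\le720\,m^2R_{\rm G}+2\operatorname{gap}(\pi').$$
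Split $\pi'$ as in (11), and apply (17) to each term. The terms involving $\chi$ telescope to $E\chi(S')-\chi(\bar S)$, which is at most $m\ln2$ because $S'\ge\bar S/2$. Since $\ell\le2m$,
$$\operatorname{gap}(\pi')\le72R_{\rm G}\left(\frac\ell8+m\ln2\right)\le68\,mR_{\rm G}.$$
Hence $R_{\rm lin}\le(720m^2+136m)R_{\rm G}\le856\,m^2R_{\rm G}$. □
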